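\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}
\newcommand{\clique}{\mathsf{CLIQUE}}
\newcommand{\nclique}{\mathsf{NCLIQUE}}
\newcommand{\linh}{\mathsf{LinH}}
\newcommand{\tridec}{\mathsf{TriDec}}
\newcommand{\truss}{\mathsf{Truss}}
\newcommand{\recol}{\mathsf{Recolour}}
\DeclareMathOperator{\vc}{vc}

\title{\bfseries Conditional polynomial lower bounds\\ for the congested clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Local computation is free in the congested clique, so centralised hardness has seemed to say little about round complexity. We show that it does carry over, and that it gives polynomial lower bounds for natural graph problems. The first three results place no limit on local computation.
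\begin{itemize}
\item \emph{Nondeterminism:} Assume that for no $\varepsilon>0$ does 3-SAT with $m$ clauses have circuits of size $2^{O(m^{1-\varepsilon})}$. Then triangle decomposition, a problem in $\nclique(1)$, needs $n^{1-o(1)}$ rounds. Korhonen and Suomela asked for a separation of $\clique(1)$ and $\nclique(1)$ from a centralised assumption; this one has the largest possible exponent. Under the same assumption, minimum 2-spanner needs $n^{1-o(1)}$ rounds, and approximating it within some constant factor above one needs $n^{1/2-o(1)}$ rounds.
\item \emph{Constant-round decision:} All levels of the logarithmic decision hierarchy are distinct, unless the whole centralised linear-time hierarchy can be expressed by a fixed number of quantifiers in front of constant-depth circuits of size $2^{O(\sqrt N\log N)}$.
\item \emph{Polynomial-time problems:} Deciding whether the 4-truss is non-empty needs $n^{1/2-o(1)}$ rounds, unless the exponent in Williams's square-root space simulation can be improved for circuits and branching programs.
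\item \emph{Bounded workspace:} Unconditionally, no uniform deterministic algorithm with $O(n^{2-\varepsilon})$ bits of workspace per node decides in $O(n^{2-\varepsilon})$ rounds whether one edge 2-colouring can be recoloured into another while avoiding monochromatic triangles.
\end{itemize}
The main tool is a folding lemma, which packs a computation of size $n^{2-o(1)}$ into the triangles of an $n$-vertex graph.
\end{abstract}

\section{Introduction}

\paragraph{The congested clique.}
The congested clique has one node for each of the $n$ vertices of an input graph $G$. A node initially knows its own edges, and in every round it may send $O(\log n)$ bits to each other node. Local computation costs nothing. Hence $O(n/\log n)$ rounds suffice for every graph problem: collect $G$ at one node and solve the problem there.

Korhonen and Suomela~\cite{KS} proposed a complexity theory for this model. They proved by counting that hard decision problems exist, and they defined an analogue $\nclique(1)$ of NP and an analogue $(\Sigma_k^{\log},\Pi_k^{\log})$ of the polynomial hierarchy. Their main open question was whether
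\[ \clique(1)\ne\nclique(1), \]
and they asked for a proof even under a centralised assumption. They also left open whether the hierarchy is infinite.

Behind these questions lies a more basic one: is any \emph{natural} decision problem hard in the congested clique? There are two known obstacles. Unconditional bounds for problems in NP would give new circuit lower bounds~\cite{DKO}. Conditional bounds appear to be blocked as well, since a node can solve an NP-hard problem for free. We know of no published polynomial lower bound, conditional or not, for a natural graph decision problem in the unrestricted model.

\paragraph{Transferring centralised hardness.}
We get around the second obstacle. In $T$ rounds a node sees only $O(Tn\log n)$ bits, so whatever it computes can be stored in a table. Any $T$-round algorithm therefore gives circuits of size $2^{O(Tn\log n)}$.

For colouring, independent set or Hamiltonicity, this simple bound is no better than exhaustive search. It becomes informative for problems that make one choice per \emph{edge}, provided that an $n$-vertex instance can hold close to $n^2$ arbitrarily wired constraints. Gadgets must then share vertices heavily, and sharing creates unintended interactions. Our \emph{folding lemma} (Lemma~\ref{lem:fold}) prevents these. It takes a bounded-degree graph of size $s$ that has been laid out on a hypercube, and identifies vertices until only $s^{1/2+o(1)}$ remain, without merging two edges or creating a triangle.

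\subsection{Results: nondeterminism}

As in~\cite{KS}, the exponent $\delta(L)$ of a problem is the infimum of all $\rho$ such that $L$ can be solved in $O(n^\rho)$ rounds. We say that $L$ \emph{needs $n^{\alpha-o(1)}$ rounds} if $\delta(L)\ge\alpha$. On the centralised side, let
\[ \sigma=\inf\bigl\{\alpha:\text{3-SAT with $m$ clauses has circuits of size }2^{O(m^\alpha)}\bigr\}. \]
The statement $\sigma=1$ is the non-uniform form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH,MIT}. We do not use the exponential time hypothesis. Its recently announced refutations~\cite{ETH1,ETH2} do not save a fixed power of $m$ in the exponent~\cite{Molter}, so they do not contradict $\sigma=1$.

Let $\tridec$ be the problem of deciding whether the edges of $G$ can be partitioned into triangles. It belongs to $\nclique(1)$, and we prove that
\[ \delta(\tridec)\ge 2\sigma-1 \]
(Theorem~\ref{thm:tridec}). Thus $\sigma>1/2$ already separates $\clique(1)$ from $\nclique(1)$. If $\sigma=1$, then collecting the whole graph has the optimal exponent, even among randomised algorithms. The same bound holds for minimum 2-spanner. Approximating the minimum 2-spanner within some constant factor above one has exponent at least $3\sigma/2-1$ (Theorem~\ref{thm:spanner}).

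\subsection{Results: constant-round decision}

Much less is needed for the bare separation. It suffices that a single language in the centralised linear-time hierarchy has no \emph{constant-depth} circuits of size $2^{O(\sqrt N\log N)}$ on inputs of length $N$. This is the case $k=0$ of a general statement. If $\Sigma^{\log}_{k+1}=\Sigma^{\log}_k$, then the entire linear-time hierarchy can be expressed by $k$ quantifiers in front of such circuits (Theorem~\ref{thm:hierarchy}).

\subsection{Results: polynomial-time problems}

Time complexity cannot explain why a problem in P should be hard, but space complexity can. Williams~\cite{Williams} showed that circuits of size $t$ have branching programs of size $2^{t^{1/2+o(1)}}$. Let $\beta\le 1/2$ be the infimum of the exponents for which such a simulation exists. Let $\truss$ be the problem of deciding whether $G$ has a non-empty 4-truss~\cite{Cohen}, that is, a non-empty set of edges each of which lies in two triangles within the set. We prove that
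\[ \delta(\truss)\ge 3\beta-1 \]
(Theorem~\ref{thm:truss}). If $\beta=1/2$, the problem needs $n^{1/2-o(1)}$ rounds, and it needs $n^{1-o(1)}$ rounds when nodes keep only $n^{1+o(1)}$ bits between rounds. The assumption $\beta=1/2$ is less established than $\sigma=1$; for one-tape machines, the exponent $2/5$ has been announced~\cite{OneTape}. However, any $\beta>1/3$ gives a polynomial bound.

\subsection{Results: bounded workspace}

The method also gives an unconditional bound for a restricted class of algorithms. We are given two red--blue edge colourings without monochromatic triangles, and ask whether one can be turned into the other, an edge at a time, through such colourings. No uniform deterministic algorithm decides this in $O(n^{2-\varepsilon})$ rounds with $O(n^{2-\varepsilon})$ bits of workspace per node, however much local time it uses (Theorem~\ref{thm:recol}).

\section{Related work}

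\paragraph{Lower bounds for the congested clique.}
Counting gives hard problems that are not explicit~\cite{AKPR,DKO,KS}. Explicit bounds are known for problems with large outputs~\cite{PRS}, for one-round algorithms~\cite{Robinson}, and for the broadcast variant~\cite{DKO}. Drucker et al.~\cite{DKO} simulate circuits in the congested clique; we use the opposite direction.

\paragraph{Conditional bounds.}
The closest earlier results restrict local computation. Lingas~\cite{Lingas} bounds from below the local time of fast congested clique algorithms for sequentially expensive problems. Blin et al.~\cite{Blin} obtain CONGEST bounds for $k$-core, $k$-truss and other P-complete problems. They assume that circuit evaluation has no polynomial parallel speed-up, and they bound the local parallel time. For massively parallel computation, there are bounds based on a connectivity conjecture~\cite{GKU}, on random oracles~\cite{CHS}, and on time--space considerations~\cite{FKLRT}. Viewing a machine as a wide arbitrary gate is familiar in that setting~\cite{RVW}, and the table size in our Lemma~\ref{lem:tables} is the quantity that drives the counting arguments above.

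\paragraph{Packing constraints into few vertices.}
Reductions that place $n^{3/2}$ or $n^2$ clauses on $n$ vertices were given for rainbow colouring~\cite{KLS} and list edge colouring~\cite{KSo}, respectively. Our folding lemma builds on Behrend's spheres~\cite{Behrend} and the graphs of Ruzsa and Szemer\'edi~\cite{RS}. These have been used to pack many disjoint gadgets~\cite{DvM} and long chains of gadgets~\cite{BKPS}. We need gadgets that overlap in the pattern of an arbitrary circuit. The gadgets themselves are adapted from classical reductions, which we credit where they appear.

\section{Preliminaries}

\paragraph{Algorithms.}
Messages have $\lceil\log_2 n\rceil$ bits. The round lower bounds in Sections~\ref{sec:nondet} and~\ref{sec:truss} hold even for algorithms that depend arbitrarily on $n$, have free access to a common random string, and err with probability $1/3$. We use Lenzen's theorem~\cite{Lenzen}: if every node is the source and the destination of $O(n)$ messages, these can be delivered in $O(1)$ rounds, and $O(n)$ keys of $O(\log n)$ bits per node can be sorted in $O(1)$ rounds.

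\paragraph{Complexity classes.}
We follow~\cite{KS}. The class $\clique(T)$ contains the decision problems with deterministic $O(T)$-round algorithms. A problem is in $\Sigma_k^{\log}$ if its yes-instances are the graphs satisfying
\[ \exists z_1\,\forall z_2\cdots Qz_k\colon A(G,z_1,\dots,z_k)=1, \]
where $A$ is a deterministic constant-round algorithm and each $z_i$ gives every node a label of $O(n\log n)$ bits. The complements form $\Pi_k^{\log}$. We set $\Sigma_0^{\log}=\Pi_0^{\log}=\clique(1)$. By the normal form theorem of~\cite{KS}, $\Sigma_1^{\log}=\nclique(1)$.

\paragraph{Memory.}
An algorithm has \emph{memory} $W$ if the state of a node at the start of each round, including the messages just received, is a string of $W$ bits. The action of the node depends only on this state, its identifier, $n$, the round number and the random string. Space used within a round is not counted. Every $T$-round algorithm can be given memory $O(Tn\log n)$, since a node can store its input and all received messages and recompute everything else.

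\paragraph{From algorithms to circuits.}
A \emph{$W$-network} is a circuit whose gates compute arbitrary Boolean functions of at most $W$ bits. The next lemma also covers promise problems, and allows an additional $O(\log n)$-bit input known to all nodes.

\begin{lemma}\label{lem:tables}
Suppose that a decision problem has a $T$-round algorithm with memory $W\ge n\log n$, where $T\ge1$ and $W$ are polynomially bounded in $n$. Then it is computed from the input bits by an $O(W)$-network of depth $O(T)$ with $n^{O(1)}$ gates. Hence it has unbounded fan-in circuits of depth $O(T)$ and size $2^{O(W)}$.
\end{lemma}

\begin{proof}
Fix the random string. Every bit of every state in round $r+1$ is then a function of the state of one fixed node in round $r$. This gives a $W$-network of depth $T+1$.

There are $2^{O(n^2)}$ inputs. By the Chernoff bound and a union bound, there are $O(n^2)$ random strings whose majority answer is correct on all of them. Two further layers compute this majority: the first counts the ones in $O(n)$ groups of $n$ answers, and the second reads all the counts. For the last statement, write each gate in disjunctive normal form.
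\end{proof}

\paragraph{Tree evaluation.}
An instance of \emph{tree evaluation} is a rooted tree with a bit at each leaf and, at each inner node, the table of a Boolean function of its children. The task is to find the value of the root.

\begin{theorem}[Cook and Mertz~\cite{CM}; see {\cite[Theorem 2.2]{Williams}}]\label{thm:cm}
Tree evaluation with fan-in at most $W$ and height at most $D$ can be solved in space $O(W+D\log W)$.
\end{theorem}

\section{Folding}\label{sec:fold}

All graphs are simple. A \emph{folding} of $H$ onto $G$ is a homomorphism $\varphi\colon H\to G$ that induces a bijection between the edges of $H$ and those of $G$, and a bijection between their triangles. We allow $G$ to have isolated vertices. A folding preserves every property that depends only on which edges lie in which triangles. It remains a folding if we delete corresponding edges from $H$ and $G$. Constants in this section may depend on the degree bound.

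\subsection{Hypercube layouts}

A \emph{layout} of $H$ of dimension $d$ and load $\lambda$ is a map $p\colon V(H)\to\{0,1\}^d$ such that every point has at most $\lambda$ preimages, and the images of adjacent vertices differ in at most one coordinate.

\begin{lemma}\label{lem:route}
Let $F$ be a bounded-degree graph with $s\ge2$ vertices, and let $d=\lceil\log_2s\rceil$. Subdivide every edge of $F$ with $4d$ new vertices. The resulting graph has a layout of dimension $d$ and load $O(d)$, computable in polynomial time.
\end{lemma}

\begin{proof}
Place $V(F)$ injectively in $\{0,1\}^d$. Orient the edges and split them into $O(1)$ matchings. Extend each matching to a permutation of $\{0,1\}^d$ that sends tails to heads.

By the construction of Bene\v{s}~\cite{Benes}, each permutation can be written, in polynomial time, as a product of $2d-1$ permutations that change at most one coordinate of each point. Put the $j$th new vertex of an edge at the point reached by its tail after $\min(j,2d-1)$ of these steps. For a fixed matching and a fixed $j$, these points are distinct. Hence the load is $O(d)$.
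\end{proof}

\subsection{The folding lemma}

\begin{lemma}\label{lem:fold}
Let $H$ be a bounded-degree graph with a layout of dimension $d$ and load $\lambda$. Then $H$ has a folding onto a graph with at most $\lambda\,2^{d/2+O(\sqrt d)}$ vertices, computable in polynomial time.
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt{d/2}\,\rceil$. Pad each position with zeros to $2r^2$ bits, and read it as a pair of integer vectors
\[ p(v)=(x(v),a(v)),\qquad x(v),a(v)\in\{0,\dots,2^r-1\}^r . \]
For adjacent $u$ and $v$, the difference $p(u)-p(v)$ is zero or of the form $\pm2^je_i$. It therefore takes only $O(r^2)$ values.

Choose a colouring $c\colon V(H)\to\{1,\dots,q\}$, with $q=O(1)$, in which distinct vertices at distance at most three have distinct colours. Give each vertex a \emph{slot} in $\{1,\dots,\lambda\}$, so that a vertex is determined by its position and slot. The \emph{type} $\tau(v)$ consists of the colour of $v$, its slot, and the set
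\[ \bigl\{\bigl(c(u),\ p(u)-p(v),\ \|a(u)\|_2^2\bigr) : u=v\text{ or }uv\in E(H)\bigr\}. \]
Each colour occurs at most once in this set. There are $\lambda\,2^{O(r)}$ possible types.

For a colour $A$, define the linear map $\pi_A(x,a)=x+Aa$. Put
\[ \varphi(v)=\bigl(\tau(v),\ \pi_{c(v)}(p(v))\bigr). \]
The second component takes at most $((q+1)2^r)^r=2^{r^2+O(r)}$ values, so the range of $\varphi$ has the required size. Adjacent vertices have different colours, and hence different images. Let the edges of $G$ be the images of the edges of $H$.

\emph{No edges are merged.}
Let $uv$ and $u'v'$ be edges with $\varphi(u)=\varphi(u')$ and $\varphi(v)=\varphi(v')$. Equality of types gives $p(v)-p(u)=p(v')-p(u')$. The vector $p(u)-p(u')=p(v)-p(v')$ thus lies in the kernels of both $\pi_{c(u)}$ and $\pi_{c(v)}$. Since $c(u)\ne c(v)$, it is zero. The slots also agree, so $u=u'$ and $v=v'$. It follows that distinct triangles have distinct images as well.

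\emph{No triangles are created.}
The sides of a triangle of $G$ are images of edges $u_1v_1$, $v_2w_2$ and $w_3u_3$ with
\[ \varphi(u_1)=\varphi(u_3),\qquad \varphi(v_1)=\varphi(v_2),\qquad \varphi(w_2)=\varphi(w_3). \]
Let $A$, $B$ and $C$ be the colours of these three pairs; they are distinct. Since $\tau(v_1)=\tau(v_2)$, the vertex $v_2$ has a neighbour $u_2$ of colour $A$ with
\begin{equation}\label{eq:one}
p(v_2)-p(u_2)=p(v_1)-p(u_1)
\end{equation}
and $\|a(u_2)\|_2=\|a(u_1)\|_2$. Since $\tau(u_1)=\tau(u_3)$, we also have $\|a(u_3)\|_2=\|a(u_1)\|_2$.

Again by equality of types, $u_1$ has a neighbour of colour $C$ at offset $p(w_3)-p(u_3)$, and $v_1$ has a neighbour of colour $C$ at offset $p(w_2)-p(v_2)$. These two neighbours are at distance at most three, so they are the same vertex. Together with~\eqref{eq:one}, this gives
\begin{equation}\label{eq:two}
p(w_3)-p(u_3)=p(w_2)-p(u_2).
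\end{equation}

Write $P_j=p(u_j)=(x_j,a_j)$. By~\eqref{eq:one} and~\eqref{eq:two}, the second components of $\varphi$ tell us that
\begin{equation}\label{eq:three}
\pi_A(P_1-P_3)=\pi_B(P_2-P_1)=\pi_C(P_3-P_2)=0 .
\end{equation}
When we add these three equations, the $x_j$ cancel, and we obtain
\[ (A-B)a_1+(B-C)a_2+(C-A)a_3=0 . \]
The coefficients are non-zero and sum to zero. One of the $a_j$ is therefore a convex combination of the other two with positive weights. All three lie on one sphere, so $a_1=a_2=a_3$. Now~\eqref{eq:three} gives $P_1=P_2=P_3$. By~\eqref{eq:one} and~\eqref{eq:two}, also $p(v_1)=p(v_2)$ and $p(w_2)=p(w_3)$. As slots agree, we get $u_1=u_3$, $v_1=v_2$ and $w_2=w_3$. The three edges thus form a triangle of $H$.
\end{proof}

\subsection{Folding without a layout}

The subdivisions in Lemma~\ref{lem:route} destroy constant approximation gaps. For approximation we use a greedy folding instead, which needs more vertices but no layout.

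\begin{lemma}\label{lem:greedy}
Every bounded-degree graph $H$ with $s$ vertices has a folding onto a graph with $O(s^{2/3})$ vertices, computable in polynomial time.
\end{lemma}

\begin{proof}
Let $n=\lceil Cs^{2/3}\rceil$ for a large constant $C$, and let $\lambda=\lceil2s/n\rceil$. Let $H^2$ join the vertices at distance one or two in $H$. We map the vertices to $\{1,\dots,n\}$ one at a time, and maintain the following on the vertices placed so far:
\begin{enumerate}
\item each point has at most $\lambda$ preimages, and distinct vertices at distance at most four in $H$ have distinct images;
\item distinct edges of $H^2$ have distinct images;
\item every triangle in the image of $H$ is the image of a triangle.
\end{enumerate}
The current image $\Gamma$ of $H^2$ has maximum degree $O(\lambda)$. To place $v$, choose a point $z$ that respects~(1) and is at distance more than two in $\Gamma$ from the images of all placed $H^2$-neighbours of $v$. At most $n/2+O(\lambda^2)<n$ points are excluded.

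The new edges differ from each other by~(1), and from the old edges by the choice of $z$. Thus (2) holds. A new triangle contains a new edge $z\varphi(u)$. Its other edge at $z$ cannot be old, as $z$ would then have been within distance two of $\varphi(u)$. The triangle is therefore $z\varphi(u)\varphi(u')$ for two neighbours $u,u'$ of $v$ in $H$. Now $uu'$ is an edge of $H^2$, and by~(2) it is the only preimage of $\varphi(u)\varphi(u')$. Hence $uu'\in E(H)$, which proves~(3).
\end{proof}

\section{Nondeterminism}\label{sec:nondet}

\subsection{Encoding constraints in triangles}

A \emph{system} is a bipartite graph between \emph{variables} and \emph{constraints} in which every constraint has a neighbour. A set $X$ of variables is \emph{exact} if every constraint has exactly one neighbour in $X$. It is a \emph{stopping set} if no constraint has exactly one neighbour in $X$. Part~(2) of the next lemma is used in Section~\ref{sec:truss}. The tori in the proof are adapted from Holyer~\cite{Holyer}.

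\begin{lemma}\label{lem:tori}
Given a bounded-degree system $S$ with $s$ vertices, we can construct in polynomial time a graph $G$ with $\sqrt s\,2^{O(\sqrt{\log s})}$ vertices, and distinct edges $e_y$ of $G$ for the variables $y$, such that:
\begin{enumerate}
\item $G$ has a triangle decomposition if and only if $S$ has an exact set;
\item for every set $Z$ of variables, $G-\{e_y:y\in Z\}$ has a non-empty 4-truss if and only if $S$ has a non-empty stopping set disjoint from $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:route} to $S$. An edge between a variable $y$ and a constraint $c$ becomes a path $y,c_1,y_1,\dots,c_{2d},y_{2d},c$. We regard the $c_j$ as constraints and the $y_j$ as variables. Membership in an exact set alternates along $y,y_1,\dots,y_{2d}$, while membership in a stopping set is constant. In both cases $y_{2d}$ agrees with $y$. We may therefore replace $S$ by the subdivided system, which has a layout of dimension $\lceil\log_2s\rceil$ and load $O(\log s)$. Let $\Delta$ be its maximum degree.

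\emph{Construction.}
For each variable take a torus with vertex set $\mathbb Z_{10\Delta}^2$, and with edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. Its triangles are the \emph{up} triangles $z+\{(0,0),(1,0),(0,1)\}$ and the \emph{down} triangles $z+\{(1,0),(0,1),(1,1)\}$. Every edge lies in one triangle of each kind.

To make a \emph{hole} at $z$, delete the three edges of the down triangle at $z$. This also destroys three up triangles. Their remaining edges form the induced 6-cycle
\[ z+(0,0),\quad z+(1,0),\quad z+(2,0),\quad z+(1,1),\quad z+(0,2),\quad z+(0,1), \]
which we call the \emph{rim}. In the torus of a variable, make one hole for each adjacent constraint, at distinct points of the form $(10j,0)$.

Each rim edge now lies in exactly one triangle of its torus, a down triangle. Every other edge is \emph{inner}, and lies in one up triangle and one down triangle. The triangles of a torus are connected through inner edges. Indeed, the triangles that touch a rim form a ring in which consecutive members share an inner edge, so any path of triangles in the intact torus can be diverted around the holes.

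For each constraint, identify the rims made for it into a single 6-cycle. Call the resulting bounded-degree graph $H$. Adjacent rim vertices of $H$ are consecutive on a common rim, so every triangle of $H$ has a vertex outside the rims. The two sides at that vertex lie in its torus. The third side also lies in this torus, since it either has an endpoint outside the rims or belongs to one of the rims of the torus. Thus the identifications create no triangles.

Place each rim at the position of its constraint, and the rest of each torus at the position of its variable. This is a layout of $H$ with load $O(\log s)$. Let $G$ be the folding given by Lemma~\ref{lem:fold}, and let $e_y$ be the image of an inner edge of the torus of $y$. It suffices to prove both claims in $H$.

\emph{Decompositions.}
A decomposition uses exactly one of the two triangles at each inner edge. By connectivity, in each torus it uses either precisely the up triangles or precisely the down triangles. Either choice covers the inner edges exactly once. Let $X$ be the set of variables that choose the down triangles. A rim edge is covered once for each neighbour of its constraint in $X$. This proves~(1).

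\emph{Trusses.}
Let $K$ be a non-empty edge set in which every edge lies in at least two triangles of $K$. If $K$ contains an inner edge, it contains both triangles at that edge. Hence $K$ contains all or none of the triangles of each torus. The set $X$ of variables for which it contains all of them is non-empty. If $K$ avoids the deleted edges, then $X$ avoids $Z$. If a constraint has a neighbour in $X$, then its rim lies in $K$, so it must have a second neighbour in $X$. Thus $X$ is a stopping set. Conversely, in the union of the tori of a stopping set, every edge lies in at least two triangles. This proves~(2).
\end{proof}

\subsection{Triangle decomposition}

\begin{theorem}\label{thm:tridec}
We have $\tridec\in\nclique(1)$ and $\delta(\tridec)\ge2\sigma-1$.
\end{theorem}

\begin{proof}
As a certificate, each node guesses a partition of its neighbours into pairs. If $v$ pairs $u$ with $w$, it sends the name $w$ to $u$ and the name $u$ to $w$. Node $u$ checks that it has paired $v$ with $w$, and node $w$ checks that it has paired $v$ with $u$. All checks succeed exactly when the pairs describe a triangle decomposition. One more round makes the result known to all nodes.

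For the lower bound, take a 3-CNF formula with $m$ clauses. By the standard transformation, we may assume that it has $O(m)$ clauses and that each variable occurs $O(1)$ times. We build a system whose variables are those of the formula, together with a \emph{selector} for each of the at most seven satisfying assignments of each clause. A clause contributes the following constraints:
\begin{itemize}
\item one adjacent to all its selectors;
\item for each of its variables $y$, one adjacent to $y$ and to those of its selectors that make $y$ false.
\end{itemize}
An exact set chooses one selector per clause, and it contains $y$ exactly when the chosen selectors of the clauses involving $y$ make $y$ true. So an exact set exists if and only if the formula is satisfiable.

Lemma~\ref{lem:tori} turns this system into an equivalent instance of $\tridec$. After adding isolated vertices, its number of vertices $n=m^{1/2+o(1)}$ depends only on $m$. Suppose that $\tridec$ can be solved in $O(n^\rho)$ rounds. By Lemma~\ref{lem:tables}, it has circuits of size
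\[ 2^{O(n^{1+\rho}\log n)}=2^{m^{(1+\rho)/2+o(1)}} . \]
The reduction has circuits of polynomial size, so $\sigma\le(1+\rho)/2$.
\end{proof}

\begin{corollary}
If $\sigma>1/2$, then $\clique(1)\ne\nclique(1)$. If $\sigma=1$, then $\nclique(1)\not\subseteq\clique(n^{1-\varepsilon})$ for every $0<\varepsilon<1$.
\end{corollary}

\subsection{Minimum 2-spanner}

A \emph{2-spanner} of $G$ is a set of edges that joins the endpoints of every edge of $G$ by a path of length at most two. In other words, every omitted edge lies in a triangle whose other two edges are kept. Foldings therefore preserve 2-spanners and their sizes. In the LOCAL model, a $(1+\varepsilon)$-approximation of the minimum 2-spanner takes only polylogarithmically many rounds, by a randomised algorithm that relies on free local computation~\cite{CD}.

\begin{theorem}\label{thm:spanner}
Deciding whether $G$ has a 2-spanner with at most a given number of edges has exponent at least $2\sigma-1$. There is an $\varepsilon_0>0$ such that finding a $(1+\varepsilon_0)$-approximate minimum 2-spanner has exponent at least $3\sigma/2-1$.
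\end{theorem}

\begin{proof}
We use an unweighted variant of a reduction from vertex cover in~\cite{CD}. Let $F$ be a triangle-free graph of bounded degree, with vertex cover number $\vc(F)$. Extend $F$ to a graph $H$ as follows:
\begin{itemize}
\item for each $u\in V(F)$, add vertices $u'$ and $u''$, the edge $uu'$, and the \emph{spine} edges $uu''$ and $u'u''$;
\item for each $uv\in E(F)$, add the spine edges $u'v$ and $v'u$;
\item for each spine edge, add two \emph{page} vertices adjacent to both its endpoints.
\end{itemize}
Let $b$ be the number of spine edges. We claim that a minimum 2-spanner of $H$ has $3b+\vc(F)$ edges.

For the upper bound, take all spine edges, one edge at each page vertex, and the edges $uu'$ for $u$ in a minimum vertex cover. For the lower bound, note that a 2-spanner contains an edge at each page vertex, and contains both if it omits the spine edge. It thus contains at least three of the five edges formed by a spine edge and its pages. Since $F$ is triangle-free, an edge $uv$ of $F$ lies only in the triangles $uu'v$ and $uv'v$. The spanner therefore contains $uv$, $uu'$ or $vv'$. Choosing one endpoint in $V(F)$ from each such spanner edge gives a vertex cover. This proves the claim.

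The standard reduction turns a formula with $m$ clauses into a bounded-degree vertex cover instance with $O(m)$ vertices. Subdivide it as in Lemma~\ref{lem:route} to obtain $F$. This makes the graph triangle-free and raises the vertex cover number by exactly $2d$ per edge. Place $u'$ and $u''$ at the position of $u$, and each page vertex at the position of one of its neighbours. Lemma~\ref{lem:fold} folds $H$ onto $m^{1/2+o(1)}$ vertices. The first statement now follows as in Theorem~\ref{thm:tridec}.

For the second statement, we use Dinur's quasilinear PCP theorem~\cite{Dinur} together with the linear-size reductions of~\cite{PY}. They give a constant $\gamma>0$ and a polynomial-time map from formulas to pairs $(F_0,k)$, where $F_0$ has bounded degree and $s\le m\log^{O(1)}m$ vertices. If the formula is satisfiable then $\vc(F_0)\le k$, and otherwise $\vc(F_0)\ge k+\gamma s$.

Obtain $F$ by subdividing each edge of $F_0$ with two vertices, which raises the vertex cover number by $|E(F_0)|$. The graph $H$ has $O(s)$ edges, and the additive gap $\gamma s$ is preserved. For a small constant $\varepsilon_0$, the size of a $(1+\varepsilon_0)$-approximate spanner thus distinguishes the two cases. The nodes can compute this size in one round. Lemma~\ref{lem:greedy} folds $H$ onto $m^{2/3+o(1)}$ vertices. By Lemma~\ref{lem:tables}, an $O(n^\rho)$-round algorithm then gives $\sigma\le2(1+\rho)/3$.
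\end{proof}

\section{Constant-round decision}\label{sec:hierarchy}

The \emph{linear-time hierarchy} $\linh$~\cite{Wrathall} is the smallest class of binary languages that contains nondeterministic linear time on multitape Turing machines, and is closed under complement and under the projections
\[ L\mapsto\bigl\{x:\exists y\in\{0,1\}^{c|x|}\ \ xy\in L\bigr\},\qquad c\in\mathbb N . \]
It contains, for example, every language decidable simultaneously in polynomial time and in space $N^{1-\varepsilon}$~\cite{Nep}.

\begin{theorem}\label{thm:hierarchy}
Let $k\ge0$, and suppose that $\Sigma_{k+1}^{\log}=\Sigma_k^{\log}$. Then for every $L\in\linh$ there are constant-depth, unbounded fan-in circuits $C_N$ of size $2^{O(\sqrt N\log N)}$ such that, for all $x\in\{0,1\}^N$,
\[ x\in L\quad\text{if and only if}\quad\exists z_1\,\forall z_2\cdots Qz_k\colon C_N(x,z_1,\dots,z_k)=1, \]
where each $z_i$ has $O(N\log N)$ bits.
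\end{theorem}

\begin{proof}
List the $\binom n2$ adjacency bits of $G$ in lexicographic order. Let $x(G)$ be the part before the last $1$, or the empty string if $G$ has no edges. The nodes can find $|x(G)|$ in one round. For a language $L$, let $\widehat L=\{G:x(G)\in L\}$. Let $\mathcal C$ be the class of all $L$ with $\widehat L\in\Sigma_k^{\log}$. We show that $\linh\subseteq\mathcal C$.

\emph{Nondeterministic linear time.}
An accepting run on $x(G)$ has $O(n^2)$ transitions. Each node guesses $O(n)$ consecutive ones, and broadcasts its first state, its last state and its net head movements. The nodes can then check the sequence of states, and each knows the head positions during its own steps.

For every step and tape, they create a record containing the tape, the cell, the time, and the symbols read and written. They add a record with time zero for every input symbol. After sorting the records, they check that each symbol read is the one last written in that cell, or a blank if there is none. This takes $O(1)$ rounds. Hence $\widehat L\in\Sigma_1^{\log}\subseteq\Sigma_{k+1}^{\log}=\Sigma_k^{\log}$.

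\emph{Complement.}
We have $\Pi_k^{\log}\subseteq\Sigma_{k+1}^{\log}=\Sigma_k^{\log}$. Taking complements gives $\Pi_k^{\log}=\Sigma_k^{\log}$.

\emph{Projection.}
Let $L\in\mathcal C$, so that $\widehat L\in\Pi_k^{\log}$, and let $L'$ be a projection of $L$ with constant $c$. On input $G$, the nodes guess $y$, using $O(n)$ bits each. They then simulate the $\Pi_k^{\log}$ algorithm on the graph $G'$ with $(c+2)n$ vertices and adjacency string $x(G)\,y\,10\cdots0$. Every node simulates $c+2$ nodes of $G'$. To distribute the input of $G'$, each node sends and receives $O(n)$ bits, which takes $O(1)$ rounds. Rounds and label sizes grow by constant factors. Thus $\widehat{L'}\in\Sigma_{k+1}^{\log}=\Sigma_k^{\log}$.

Finally, let $L\in\linh$. A string $x$ of length $N$ equals $x(G)$ for a graph $G$ with $n=O(\sqrt N)$ vertices, whose adjacency bits are bits of $x$ or constants. The verifier for $\widehat L$ is deterministic, takes $O(1)$ rounds, and has memory $O(n\log n)$ including its labels. The construction in Lemma~\ref{lem:tables}, with the labels as further inputs, gives $C_N$.
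\end{proof}

\begin{corollary}
If some language in $\linh$ has no constant-depth circuits of size $2^{O(\sqrt N\log N)}$, then $\clique(1)\ne\nclique(1)$. If the conclusion of Theorem~\ref{thm:hierarchy} fails for every $k$, then $\Sigma_0^{\log}\subsetneq\Sigma_1^{\log}\subsetneq\Sigma_2^{\log}\subsetneq\cdots$.
\end{corollary}

\section{Polynomial-time problems}\label{sec:truss}

The 4-truss can be found in polynomial time by repeatedly deleting edges that lie in fewer than two triangles. We show that a fast distributed algorithm for it would improve the simulation of all circuits.

\begin{theorem}\label{thm:truss}
Suppose that $\truss$ can be solved in $O(n^\rho)$ rounds with memory $n^{1+\mu+o(1)}$, where $\rho,\mu\ge0$ and $\rho+\mu<1$. Let
\[ \alpha=\frac{1+\mu}{3+\mu-\rho}<\frac12 . \]
Then every Boolean function with a fan-in two circuit of size $t$ has
\begin{enumerate}
\item a branching program of size $2^{t^{\alpha+o(1)}}$, and
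\item an unbounded fan-in circuit of depth $t^{\alpha+o(1)}$ and size $2^{t^{\alpha+o(1)}}$.
\end{enumerate}
In particular, with no restriction on memory, $\delta(\truss)\ge3\beta-1$.
\end{theorem}

Conclusion~(1) would improve on Williams's exponent. Conclusion~(2) would improve, non-uniformly, on the square-root parallel speed-up of Dymond and Tompa~\cite{DT}. If either improvement is impossible, then every algorithm has $\rho+\mu\ge1$.

\begin{proof}
\emph{From circuits to trusses.}
This step follows the pattern of the P-completeness proof for cores~\cite{AM}. Let $C$ be a circuit of size $O(s)$ with one output. With a constant-factor increase in size, we may assume that its sources are literals, that its other gates are binary AND, binary OR or unary copy gates, and that its fan-out is bounded. Add a binary tree of copy gates that provides a separate copy of the output for each source.

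We describe the circuit by \emph{rules} on sets of gates:
\begin{itemize}
\item an OR gate $g$ with inputs $g_1,g_2$ has the rule $g\Rightarrow g_1\vee g_2$;
\item an AND gate or copy gate $g$ has the rule $g\Rightarrow g_i$ for each input $g_i$;
\item a source $\ell$ has the rule $\ell\Rightarrow o_\ell$, where $o_\ell$ is its copy of the output.
\end{itemize}
We claim that $C(x)=1$ if and only if some non-empty set of gates obeys all rules and contains no false literal. If $C(x)=1$, take the set of all true gates. Conversely, any such set consists of true gates, by induction along the circuit. Following the rules from any of its members leads to a source, and from there to a copy of the output. So the output is true.

We now form a system. Every gate $g$ gives two variables $g$ and $\tilde g$, and a constraint adjacent to just these two. A stopping set thus contains both or neither. The rule $g\Rightarrow g_1\vee g_2$ gives a constraint adjacent to $g,g_1,\tilde g_1,g_2,\tilde g_2$. The rule $g\Rightarrow g_1$ gives a constraint adjacent to $g,g_1,\tilde g_1$. Such a constraint has exactly one chosen neighbour precisely when its rule is violated. Stopping sets therefore correspond to the sets of gates that obey the rules.

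Apply Lemma~\ref{lem:tori}(2) with $Z$ the set of false literals. We obtain a graph on $n=s^{1/2+o(1)}$ vertices that has a non-empty 4-truss if and only if $C(x)=1$. Each of its adjacency bits is a constant or a literal of $x$. By Lemma~\ref{lem:tables}, $C$ is computed by a network with $s^{O(1)}$ gates, fan-in $s^{(1+\mu)/2+o(1)}$ and depth $s^{\rho/2+o(1)}$.

\emph{Larger circuits.}
Cut a circuit of size $t$, in topological order, into blocks of
\[ s=\bigl\lceil t^{2/(3+\mu-\rho)}\bigr\rceil \]
gates. The value of each gate is given by a circuit of size $O(s)$ whose inputs are original inputs or values from earlier blocks. Replace each of these circuits by its network. The result is a network with $t^{O(1)}$ gates, and with fan-in and depth
\[ W=s^{(1+\mu)/2+o(1)}=t^{\alpha+o(1)},\qquad D=\lceil t/s\rceil\,s^{\rho/2+o(1)}=t^{\alpha+o(1)} . \]
Writing its gates in disjunctive normal form proves~(2).

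For~(1), unfold the network into a tree evaluation instance. Its description has $2^{O(W+D\log W)}$ bits, each of which is a constant or an input bit. The configurations of the algorithm in Theorem~\ref{thm:cm}, including the position of its input head, form a branching program of size $2^{O(W+D\log W)}$.

Finally, every $O(n^\rho)$-round algorithm can be given memory with $\mu=\rho$. If $\rho<1/2$, then (1) gives $\beta\le(1+\rho)/3$. If $\rho\ge1/2$, the same inequality holds because $\beta\le1/2$.
\end{proof}

\section{Bounded workspace}\label{sec:space}

Call a red--blue colouring of the edges of $G$ \emph{valid} if no triangle is monochromatic. In the problem $\recol$, each node knows the colours of its edges in two valid colourings. The task is to decide whether these are joined by a sequence of valid colourings in which consecutive members differ on one edge.

In this section algorithms are deterministic and \emph{uniform}: one Turing machine is run at every node, for every $n$. Its \emph{workspace} includes the message buffers and the space used within a round. Its running time is unrestricted.

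\begin{theorem}\label{thm:recol}
For every $\varepsilon>0$, no uniform deterministic algorithm solves $\recol$ in $O(n^{2-\varepsilon})$ rounds with $O(n^{2-\varepsilon})$ bits of workspace per node.
\end{theorem}

The reduction adapts standard methods for reconfiguration problems~\cite{GKMP,Wrochna}. We give it in full, because we need it to have linear size.

We use the following notion from~\cite{GKMP}. Two bit strings are adjacent if they differ in one bit. Let $Y\subseteq\{0,1\}^{I}\times\{0,1\}^J$ have projection $X\subseteq\{0,1\}^I$, and write $Y_x=\{z:(x,z)\in Y\}$. We call $Y$ a \emph{faithful extension} of $X$ if every $Y_x$ with $x\in X$ is connected, and $Y_x\cap Y_{x'}\ne\emptyset$ for all adjacent $x,x'\in X$. Paths can then be projected and lifted, so two points of $Y$ are connected if and only if their projections are connected in $X$.

\begin{proof}
We may assume $\varepsilon<1$. By the space hierarchy theorem~\cite{SHL}, there is a language $L$ decidable in space $O(N)$ but not in space $O(N^{1-\varepsilon/3})$. Fix a deterministic one-tape machine for $L$ that works within $s=N+O(1)$ cells, moves its head at every step, and has a unique accepting configuration for each $s$, in which it halts.

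A configuration is a word of length $s$ with exactly one symbol carrying the head and the state. A step applies one of finitely many rules $ab\to cd$ to two adjacent cells. Every configuration has at most one successor, and the accepting one has none. Hence the input is accepted if and only if the initial and accepting configurations are connected when rules may be applied in both directions.

\emph{From words to formulas.}
Give each cell a constant-size block of bits, and encode the symbols by codewords at pairwise Hamming distance at least two. For every pair of adjacent cells and every rule $ab\to cd$, add a two-bit \emph{lock}. Impose the following conditions:
\begin{enumerate}
\item of any two locks that share a cell, at least one is in state $00$;
\item the cells of a lock in state $10$ hold $ab$, and the cells of a lock in state $01$ hold $cd$;
\item a cell that belongs to no lock in state $11$ holds a codeword.
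\end{enumerate}
A word is represented with all locks in state $00$. To apply a rule, take its lock through $00,10,11$, rewrite the two cells bit by bit, and continue through $01,00$.

Conversely, read any satisfying assignment as a word, by reading $ab$ under each lock in state $11$ and the codeword elsewhere. A bit of a cell can be flipped only under a lock in state $11$. A single flip therefore changes the word only when a lock moves between $11$ and $01$, and it then applies a rule forwards or backwards. Thus two words are connected if and only if their assignments are.

The conditions form a CNF formula with $O(1)$ clauses per cell, none of them tautological. Each clause involves only $O(1)$ variables, belonging to its own cell and the two neighbouring cells. Split a long clause $A\vee B$ into $(A\vee z)\wedge(\neg z\vee B)$, where $z$ is new and $A$ and $B$ have no variable in common. This is a faithful extension, since a single flip that preserves $A\vee B$ preserves $A$ or preserves $B$. By repeated splitting, and by repeating literals in short clauses, we make every clause have three literals.

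\emph{From formulas to graphs.}
Take a separate edge for each variable, where red means true. Take a separate triangle for each clause, with one side for each literal. Join each such side to the edge of its variable by a \emph{strip}. This is a path $v_0,\dots,v_{h+1}$ with edges $f_j=v_jv_{j+1}$, together with the chords $v_jv_{j+2}$ for $0\le j<h$. Here $f_0$ is the side of the clause, $f_h$ is the edge of the variable, and the other vertices are new. We take $h=6$ for a positive literal and $h=7$ for a negative one.

Colour the chord $v_jv_{j+2}$ red if $j$ is even and blue if $j$ is odd. Extend each chord to a $K_5$ with three new vertices, coloured as a red 5-cycle and a blue 5-cycle. Recolouring any edge of this $K_5$ creates a monochromatic triangle, so these colours never change. Call the resulting bounded-degree graph $H$. Its triangles are the clause triangles, those inside the copies of $K_5$, and the triples of consecutive vertices of a strip.

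Say that $f_j$ is \emph{pushed} if it is red and $j$ is even, or blue and $j$ is odd. Then $f_h$ is pushed exactly when the literal is true. The triangles of a strip say that if $f_j$ is pushed, so is $f_{j+1}$. The triangle of a clause says that one or two of its strips are fully pushed. So an assignment extends to a valid colouring if and only if it satisfies the formula.

This extension is faithful. Call the state of a clause \emph{basic} if one of its strips is fully pushed and $f_0,\dots,f_{h-1}$ are unpushed in the other two. Any valid state can be made basic by retracting strips one edge at a time. Two basic states over the same assignment are connected by pushing the second strip and then retracting the first. Finally, two adjacent satisfying assignments have a common true literal in every clause, and hence a common basic state. We have thus reduced $L$ to $\recol$ on $H$.

\emph{Folding.}
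Attach the edge of each variable to its cell. Attach each clause triangle, and the new vertices of its strips and copies of $K_5$, to the cell of the clause. Each cell gets $O(1)$ vertices, and edges join equal or consecutive cells. A Gray code on the cells gives a layout of dimension $\lceil\log_2s\rceil$ and load $O(1)$. Lemma~\ref{lem:fold} yields an equivalent instance $G$ with $n=s^{1/2+o(1)}$ vertices.

In that lemma, we can take the slot of a vertex to be its index within its cell. As its colour we take this index together with the cell number modulo four. The folding is then given by explicit arithmetic on $O(\log s)$-bit numbers. By running through the edges of $H$, we can compute any input bit of the instance in polylogarithmic space.

\emph{Simulation.}
Suppose that an algorithm as in the statement exists. As in Lemma~\ref{lem:tables}, its answer is the value of a tree evaluation instance with fan-in $W=O(n^{2-\varepsilon})$ and height $D=O(n^{2-\varepsilon})$. We run the algorithm of Theorem~\ref{thm:cm}, and produce the bits of this instance on demand.

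A position in the instance is specified by $O(W+D\log W)$ bits. A leaf is a bit of an initial state, which we obtain from the reduction. For a table entry, we run the machine of one node for one round from the given state. If that state makes the machine exceed its workspace or loop, we return zero; an $O(W)$-bit counter detects looping.

The total space is $O(W+D\log W)=N^{1-\varepsilon/2+o(1)}$. This contradicts the choice of $L$.
\end{proof}

\section{Conclusions}

\paragraph{Weaker assumptions.}
Our separation of $\clique(1)$ and $\nclique(1)$ is conditional, and its assumptions concern non-uniform circuits of subexponential size. We do not know how to derive it from $\mathrm{P}\ne\mathrm{NP}$, the example suggested in~\cite{KS}. The threshold $1/2$ in the exponent arises because a single node sees about $\sqrt N$ of the $N$ input bits, and its table must be affordable.

\paragraph{Problems with short witnesses.}
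The method gives nothing for colouring, independent set, dominating set or Hamiltonicity. These have $O(n\log n)$-bit witnesses, so they already have circuits and branching programs of the size that a constant-round algorithm would provide. Evidence for their hardness will have to come from another source.

\paragraph{Remaining gaps.}
Under $\beta=1/2$ and $\sigma=1$, respectively, the exponents of the 4-truss and of approximate minimum 2-spanner lie between $1/2$ and $1$. For the spanner problem, a gap-preserving reduction whose output has a hypercube layout of near-linear total capacity would close the gap, by Lemma~\ref{lem:fold}.

\end{document}
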